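# Persistent Monitoring in Partitioned Environments: A Global Approximation Guarantee Independent of the Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that travels through a partitioned environment to estimate the states of $M$ linear stochastic systems, with the goal of minimizing the long-run average Kalman–Bucy error. We give a polynomial-time planner whose randomized trajectory is almost surely within a factor independent of $M$ of the optimum over all trajectories. For targets of dimension at most $m$ without exponentially growing modes, the factor is $\kappa(2\sigma m)^{O(m)}$. Here $\sigma$ measures the separation of the sensing sets, and $\kappa$ is a condition number of the individual target models. Travel times may be arbitrarily asymmetric. For scalar targets on a directed network, the factor is an absolute constant. We also prove that, unless P = NP, the dependence on $m$ cannot be reduced to $2^{m^{1-\varepsilon}}$, and that exponentially unstable targets admit no comparable guarantee.

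## I. Introduction

In Persistent Monitoring (PM), a mobile sensor maintains estimates of several evolving quantities that it can observe only one at a time. Consider a drone that tracks water levels after a flood. Some sites change within minutes and others within days, some need a long observation, and the wind can make a return trip much slower than the outbound one. A plan must decide how often to visit each site, in which order, and for how long.

Hall, Cassandras, and Andersson [1] formulate this problem for linear stochastic targets and a piecewise smooth drift. They obtain the visiting sequence from a Traveling Salesperson Problem (TSP) and improve the monitoring durations by a gradient method. Their convergence theorem concerns the paths between targets, and the distance of the estimation error from its global optimum is left open. Other planners for the Kalman cost use sampling [2], local optimization [3], or greedy changes to a cycle [4]. Without travel times, a semidefinite program determines the optimum [5]. Periodic schedules are known to approach the optimal cost [6], but this does not yield an efficient algorithm.

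Approximation guarantees are known when the cost depends only on the times between visits. For weighted min-max objectives and symmetric travel times, these include logarithmic factors [7], [8] and constant factors on trees [9]. Such results do not transfer to a matrix Riccati equation. A visit need not reveal the whole state, its value depends on its duration and on earlier visits, and regularly spaced visits can miss an oscillating mode. To our knowledge, no polynomial-time guarantee independent of $M$ was known for the Kalman cost with travel times.

This paper contributes:

- a linear program whose value approximates the optimal cost over all visiting sequences, durations, and paths;
- a planner with approximation factor $\kappa(2\sigma m)^{O(m)}$, where $\kappa$ disappears if the error is measured on the sensed outputs;
- hardness results showing that the dependence on $m$ is nearly the best possible and that exponential instability must be excluded.

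We use the directed orienteering algorithm of Zhao and Xiao [10] as a subroutine. Several other ideas have earlier sources: random sensor schedules [11], [12], randomized rounding of service frequencies [13], approximate dual separation [14], Turán's method for exponential sums [16], the reweighting of leverage scores [17], and hard-core thinning of a Poisson process [19]. Random sampling is used for noncausal signal reconstruction in [18].

Sec. II states the problem, and Sec. III decomposes trajectories into excursions. Sec. IV computes the excursion rates offline. Sec. V turns them into a trajectory and states the main theorem. Sec. VI gives the hardness results, and Sec. VII concludes. The proofs are in the appendices.

## II. Problem Formulation

We use the model of [1]. The agent moves in a planar mission space according to $\dot a=f(a)+u$ with $\|u\|_2\le1$, where $f$ is smooth on each region of a polygonal partition. There are $M\ge2$ targets. Target $i$ has position $p_i$, state $\phi_i\in\mathbb R^{m_i}$ with $m_i\le m$, and measurement $z_i$, where

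$$\dot\phi_i=A_i\phi_i+\omega_i,\qquad z_i=\gamma_i(a)H_i\phi_i+\nu_i .$$

The noises are independent, white, and Gaussian, with covariances $Q_i,R_i\succ0$. The pair $(A_i,H_i)$ is observable, and the sensing quality $\gamma_i\in[0,1]$ has compact support $K_i$. With $G_i=H_i^\top R_i^{-1}H_i$ and $\eta_i(t)=\gamma_i(a(t))^2$, the Kalman–Bucy covariance satisfies

$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i^\top+Q_i-\eta_i\,\Omega_iG_i\Omega_i .$$

The cost of a trajectory is

$$J=\limsup_{N\to\infty}\frac1N\int_0^N\sum_{i=1}^M\operatorname{tr}\Omega_i(t)\,dt. \tag{1}$$

Let $J^*$ be the infimum of the corresponding lower limit over all admissible trajectories and initial conditions. In particular, $J^*$ is at most the optimal periodic cost considered in [1].

Except in Sec. VI, we assume the following.

1. No $A_i$ has an eigenvalue with positive real part.
2. The agent can remain at each $p_i$, and $\gamma_i(p_i)=1$.
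3. The sets $K_i$ are pairwise disjoint. For $i\ne j$ we are given a path from $p_i$ to $p_j$ of duration $d_{ij}$, and every admissible path from $K_i$ to $K_j$ takes at least $d_{ij}/\sigma$, where $\sigma\ge1$.

The input consists of the rational numbers $d_{ij}$ and the rational system matrices. The planner need not know $\sigma$. We set $d_{ii}=0$ and concatenate paths so that $d$ satisfies the triangle inequality.

We mainly work with the *output error* $e_i=\operatorname{tr}(G_i\Omega_i)$, which is the mean squared error in estimating $y_i=G_i^{1/2}\phi_i$. Given rational weights $w_i>0$, define $E$ and $E^*$ like $J$ and $J^*$, with $w_ie_i$ in place of $\operatorname{tr}\Omega_i$.

To treat (1), we choose $w_i=1/\operatorname{tr}G_i$, so that $w_ie_i\le\operatorname{tr}\Omega_i$. Let $\kappa$ be a number such that, for every $i$ and every measurable $\eta_i$ with values in $[0,1]$,

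$$\int_0^N\operatorname{tr}\Omega_i\,dt\le\kappa\, w_i\int_0^Ne_i\,dt+O(1)\qquad(N\to\infty). \tag{2}$$

For scalar targets we may take $\kappa=1$. If all $G_i\succ0$, we may take $\kappa=\max_i\operatorname{tr}G_i/\lambda_{\min}(G_i)$. Appendix A shows that a finite $\kappa$ exists for all observable pairs. It is a maximum of constants of the individual targets and does not depend on the environment.

We write $X\lesssim Y$ if $X\le(2\sigma m)^{Cm}Y$ for an absolute constant $C$.

## III. Trajectory Decomposition

We first describe each target by scalar quantities. Let

$$W_i(T)=\int_0^T\|G_i^{1/2}e^{A_is}Q_i^{1/2}\|_F^2\,ds,\qquad I_i(t,T)=\int_{t-T}^t\eta_i(s)\,ds .$$

These are the output uncertainty created in a window of length $T$ and the amount of sensing in that window.

**Lemma 1.** *For any $A_i$, any trajectory, and $t\ge T>0$,*

$$e_i(t)\ge\frac1{1/W_i(T)+I_i(t,T)}. \tag{3}$$

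For computation we replace $W_i$ by

$$U_i(T)=\frac12\int_0^\infty e^{-6ms/T}\,W_i'(s)\,ds,\qquad U_i(0)=0 .$$

This increasing function equals $\frac12\operatorname{tr}(G_iX)$, where $X$ solves the Lyapunov equation with matrix $A_i-(3m/T)I$ and constant term $Q_i$. It can therefore be evaluated exactly in polynomial time.

**Lemma 2.** *For $T>0$ and $b\ge1$,*

$$U_i(T)\le W_i(T)\lesssim U_i(T),\qquad U_i(bT)\le(2b)^{4m}U_i(T). \tag{4}$$

Both lemmas are proved in Appendix A. Put

$$\Phi(T)=\sum_iw_iU_i(T),\qquad E_0=\sum_i\frac{w_iU_i(1)}{1+U_i(1)} .$$

By (3) and (4), $E_0\le E^*$. The decomposition has three components.

*1) The Root.* Let $\rho_{ij}=d_{ij}+d_{ji}$ be the round-trip metric, with maximum $\rho_{\max}$. The root $r$ is a target minimizing $\sum_iw_iU_i(\rho_{ri})$.

*2) The Excursions.* Let $T_0\le1$ be the largest power of two with $\Phi(T_0)\le E_0$, and put $T_k=2^kT_0$. Let $\tau_0$ be the largest power of two not exceeding $T_0/M$. An *excursion* $c$ consists of:

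- a closed walk on the targets that starts at $r$;
- monitoring durations $\tau_i(c)\in\{0,\tau_0,2\tau_0,4\tau_0,\dots\}$, each spent in a single stop at $p_i$ and equal to zero for targets off the walk;
- a length $\ell_c\in\{T_0,T_1,\dots\}$ that is at least the total travel and monitoring time.

Unused time is spent at $p_r$. The value of $c$ to target $i$ at scale $k$ is

$$\beta_{ik}(c)=\min\{1,\;U_i(T_k)\tau_i(c)\}.$$

*3) The Largest Scale.* Let $c_0$ visit the targets in any order, with the least admissible durations $\tau_i\ge1/U_i(T_0)$ and the least admissible length $\ell_0$. Let $\bar T=T_{\bar k}$ be the first scale with

$$\bar T\ge\max\{2\ell_0,\ \ell_0\Phi(\ell_0)/E_0,\ 2(M+4)\max(T_0,\rho_{\max})\}. \tag{5}$$

We use only excursions with $\ell_c\le\bar T$. Since $U_i(T)\le T\operatorname{tr}G_i\operatorname{tr}Q_i\,e^{2\|A_i\|T}$, the number $T_0$ has polynomial encoding length. The same then holds for $\bar T$, so there are polynomially many scales.

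## IV. Global Planning

We assign a rate $x_c$ to each excursion and a shortfall $s_{ik}$ to each target and scale. With $\pi_{ik}=w_i(U_i(T_{k+1})-U_i(T_k))$, consider

$$\begin{aligned}
\min_{x,s\ge0}\quad&\sum_cx_c\ell_c\Phi(\ell_c)+\sum_i\sum_{k<\bar k}\pi_{ik}s_{ik}\\
\text{s.t.}\quad&\sum_cx_c\ell_c\le1,\\
&T_k\sum_cx_c\beta_{ik}(c)+s_{ik}\ge1\quad\text{for all } i \text{ and } k\le\bar k,\\
&s_{i\bar k}=0\quad\text{for all } i.
\end{aligned} \tag{6}$$

The first term charges an excursion for the uncertainty that accumulates while it runs. The second charges each target for the scales at which it receives too little information.

**Theorem 1.** *The value of (6) is $\lesssim E^*$. Moreover, for an absolute constant $\alpha\ge1$, a deterministic polynomial-time algorithm finds a number $Z$ with $E_0\le Z\lesssim E^*$ and a pair $(x,s)$ such that:*

1. *$x$ has polynomially many nonzero entries;*
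2. *$(x,s)$ has objective value at most $Z$;*
3. *$(x,s)$ satisfies the constraints of (6) with $\beta_{ik}$ replaced by $\alpha\beta_{ik}$.*

The proof is in Appendix B.

**Remark 1 (Why rates are needed).** A TSP sequence can be worse than the optimum by an unbounded factor, whatever its durations. Take $f=0$ and three collinear scalar targets with $A_i=0$, $H_i=R_i=1$, and small sensing sets. Two are at unit distance and have $Q_i=1$. The third is at distance $D$ and has $Q_3=D^{-2}$. A loop realizing $(1,2,3,2)$ leaves one of the first two targets unobserved for a single interval of at least a quarter of its period, so it costs at least a constant times $D$. Shuttling between the first two for time $D^2$ before each trip to the third costs $O(1)$.

## V. Bounding the Average Steady-State Cost

The agent executes the excursions at random times. This spreads out the visits and prevents them from synchronizing with an oscillating mode.

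**Algorithm 1**

1. *Planning phase.* Compute the root $r$ and the rates $x$ of Theorem 1.
2. *Request phase.* Put $\epsilon=1/(64m^2)$. Independently for each $c$, generate a Poisson process of rate $\epsilon x_c$ on $\mathbb R$. A point $s$ of this process is a *request* $(c,s)$ occupying $[s,s+\ell_c)$.
3. *Acceptance phase.* Accept a request if no other request of equal or greater length overlaps it.
4. *Execution phase.* Start at $p_r$. Execute the accepted requests that begin at nonnegative times, and otherwise remain at $p_r$.

Accepted requests are disjoint, so the trajectory is admissible. The position at time $t$ depends only on the requests covering $t$ and on those that could block them. Their expected number is $O(1)$, so requests can be generated online as needed.

**Theorem 2.** *Under Assumptions 1–3, the trajectory of Algorithm 1 almost surely satisfies*

$$E\le(2\sigma m)^{Cm}E^*,$$

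*where $C$ is an absolute constant. With $w_i=1/\operatorname{tr}G_i$, it almost surely satisfies*

$$J\le\kappa\,(2\sigma m)^{Cm}J^*.$$

*The same bounds hold in expectation for a periodic trajectory: for any sufficiently large $N$, execute the accepted requests contained in $[0,N]$, append $c_0$, and repeat this loop.*

The proof is in Appendix C. It also shows that $E^*\lesssim Z$, so the planning phase deterministically approximates the optimal value. The factor for $E$ does not depend on the frequencies, noise levels, or conditioning of the targets. We do not claim a polynomial bound on the period of the loop.

**Remark 2 (Interpretation of Assumption 1).** Stable systems, random walks, chains of integrators, and undamped oscillators are all allowed, with arbitrary Jordan structure.

**Remark 3 (Interpretation of Assumptions 2 and 3).** The proofs use no other property of the motion. They apply with $\sigma=1$ to the network model of [4] and to its directed version. In a convex mission space with $\|f\|\le\bar f<1$, straight paths give $\sigma=O(1/(1-\bar f))$ if each $K_i$ lies within a quarter of the distance from $p_i$ to the nearest other target. Paths computed by the RRBT* planner of [1] may also be used. Sensing sets that touch are not covered.

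## VI. Hardness Results

The next theorem applies to planar instances with $f=0$, $\sigma=2$, and $Q_i=H_i=R_i=I$. For these instances, $J$ equals $E$ with unit weights.

**Theorem 3.** *It is NP-hard to approximate $J^*$*

1. *within $2^{m^{1-\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$, when the $A_i$ are nilpotent and $m$ is part of the input;*
2. *within $2^{P(\text{input size})}$, for any fixed polynomial $P$, when the targets are scalar and $A_i>0$.*

The proof is in Appendix D. Since the planning phase is polynomial also in $m$, the best polynomial-time factor for $E^*$ that depends only on $m$ is $2^{m^{1+o(1)}}$ in the sense of Theorems 2 and 3, for fixed $\sigma\ge2$ and unless P = NP.

## VII. Conclusion and Future Work

We showed that PM with Kalman–Bucy filtering, monitoring durations, and asymmetric travel times can be approximated within a factor independent of the number of targets. The argument bounds each Riccati equation below by a scalar expression and shows that randomly timed excursions nearly attain this bound.

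The constants are large, and we make no claim about practical performance. It remains open whether the dependence on $\kappa$ and $\sigma$ can be removed, and whether a moderately faster agent can match the optimum for unstable targets.

## References

[1] J. Hall, C. G. Cassandras, and S. B. Andersson, "Persistent monitoring trajectory optimization in partitioned environments," arXiv:2403.19769, 2024.

[2] X. Lan and M. Schwager, "Rapidly exploring random cycles: Persistent estimation of spatiotemporal fields with multiple sensing robots," *IEEE Trans. Robotics*, 2016.

[3] S. C. Pinto, S. B. Andersson, J. M. Hendrickx, and C. G. Cassandras, "Multi-agent persistent monitoring of targets with uncertain states," arXiv:2004.09647.

[4] S. C. Pinto, S. Welikala, S. B. Andersson, J. M. Hendrickx, and C. G. Cassandras, "Minimax multi-agent persistent monitoring of a network system," arXiv:2201.06607.

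[5] J. Le Ny, E. Feron, and M. A. Dahleh, "Scheduling continuous-time Kalman filters," *IEEE Trans. Automatic Control*, 2011.

[6] L. Zhao, W. Zhang, J. Hu, A. Abate, and C. J. Tomlin, "On the optimal solutions of the infinite-horizon linear sensor scheduling problem," *IEEE Trans. Automatic Control*, 2014.

[7] S. Alamdari, E. Fata, and S. L. Smith, "Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations," *Int. J. Robotics Research*, 2014.

[8] D. Kempe and M. Klein, "A class of weighted TSPs with applications," arXiv:1808.00621.

[9] "Weighted multi-robot patrolling: Constant-factor approximations on trees," arXiv:2612.48944.

[10] J. Zhao and M. Xiao, "Directed k-tour, k-stroll, and orienteering: Constant-factor approximations and the effect of time windows," arXiv:2612.20885, 2026.

[11] V. Gupta, T. H. Chung, B. Hassibi, and R. M. Murray, "On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage," *Automatica*, 2006.

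[12] F. Farokhi and K. H. Johansson, "Stochastic sensor scheduling for networked control systems," arXiv:1209.5180.

[13] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Operations Research*, 2002.

[14] R. Carr and S. Vempala, "Randomized metarounding," *Random Structures & Algorithms*, 2002.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[17] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[18] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "A universal sampling method for reconstructing signals with simple Fourier transforms," *STOC*, 2019.

[19] B. Matérn, *Spatial Variation*, 2nd ed. Springer, 1986.

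[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[21] A. Itai, C. H. Papadimitriou, and J. L. Szwarcfiter, "Hamilton paths in grid graphs," *SIAM J. Computing*, 1982.

## Appendix A: Proofs of Lemmas 1 and 2 and of (2)

We drop the target index. The Riccati equation is unchanged if the measurement is $z=\gamma y+\nu$ with standard white noise $\nu$, so we use this form from now on. For random vectors, $\|\cdot\|$ denotes the root mean square norm.

*Proof of Lemma 1.* Revealing $\phi(t-T)$ can only reduce the error, and it makes earlier measurements irrelevant. We may thus assume $\phi(t-T)=0$. Then $\|y(s)\|^2\le W(T)$ on $[t-T,t]$, with equality at $t$.

The optimal estimate of a coordinate $y^j(t)$ has the form $\int g^\top z\,ds$. Its mean squared error is $a_j^2+b_j^2$, where

$$a_j=\Big\|y^j(t)-\int\gamma\, g^\top y\,ds\Big\|,\qquad b_j^2=\int|g|^2ds .$$

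Write $W=W(T)$ and $I=I(t,T)$. The triangle and Cauchy–Schwarz inequalities give

$$\|y^j(t)\|\le a_j+\sqrt{WI}\,b_j\le\sqrt{(1+WI)(a_j^2+b_j^2)} .$$

Squaring and summing over $j$ yields $W\le(1+WI)e(t)$. ∎

*Proof of Lemma 2.* Put $V(T)=\int_0^\infty e^{-2s/T}W'(s)\,ds$, so that $V(T)=2U(3mT)$. Let $F(z)=G^{1/2}(zI-A)^{-1}Q^{1/2}$. By Plancherel's theorem, $2\pi V(1/u)$ is the squared $L^2$ norm of $F$ on the line $\operatorname{Re}z=u$, for $u>0$.

With $\lambda_j$ the eigenvalues of $A$, counted with multiplicity, let

$$\Xi(z)=\prod_j\frac{z-\lambda_j}{z-2u+\bar\lambda_j}.$$

Then $|\Xi|=1$ on $\operatorname{Re}z=u$. Since $\operatorname{Re}\lambda_j\le0$, we also have $|\Xi|\ge3^{-m}$ on $\operatorname{Re}z=u/2$.

The product $F\Xi$ is strictly proper and has all its poles in $\operatorname{Re}z\ge2u$. It is therefore the Laplace transform of a function supported on $(-\infty,0]$, and its norm on $\operatorname{Re}z=u/2$ is at most its norm on $\operatorname{Re}z=u$. Hence $V(2T)\le9^mV(T)$. Applying this $\lceil\log_2b\rceil$ times proves the last inequality in (4).

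Splitting the integral defining $V(T)$ at $3mT$ gives

$$V(T)\le W(3mT)+e^{-3m}V(2T)\le W(3mT)+\tfrac12V(T).$$

Thus $U\le W$. Finally, $W(T)\le e^2V(T)=2e^2U(3mT)\lesssim U(T)$. ∎

*Existence of $\kappa$.* By observability, $O=\int_0^1e^{-A^\top s}Ge^{-As}ds$ is invertible. The vector

$$\phi(t)-O^{-1}\int_0^1e^{-A^\top s}G^{1/2}y(t-s)\,ds$$

depends only on the process noise in $[t-1,t]$ and has constant variance. Replacing $y$ by its filter estimate shows that $\operatorname{tr}\Omega(t)\le C'(1+\int_{t-1}^te)$ for $t\ge1$, where $C'$ depends only on the target model. By Lemma 1, $e(t)\ge W(1)/(1+W(1))$ for $t\ge1$. This absorbs the constant term, and integration gives (2). ∎

## Appendix B: Proof of Theorem 1

Claims 1 and 2 convert an arbitrary trajectory into a solution of (6). Claim 3 gives the algorithm.

Fix a trajectory and a large multiple $N$ of $\bar T$. Let $\langle\cdot\rangle$ denote the average over $[0,N]$, and put $E_N=\sum_iw_i\langle e_i\rangle$. In Claims 1 and 2, we omit additive errors $O(1/N)$ whose constants depend on the instance.

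Call $t\ge0$ a *visit* to $i$ if $a(t)\in K_i$. Mark a dyadic interval $D=[nT_k,(n+1)T_k)$ if $k=0$, or if it contains a visit to some $j$ with $\rho_{rj}\ge|D|$. The maximal marked intervals are called *pieces*. They have length at most $\max(T_0,\rho_{\max})$ and partition $[0,N)$. By maximality,

$$\rho_{rj}<2|D|\quad\text{for every } j \text{ visited in the piece } D. \tag{7}$$

Let $D(t)$ be the piece containing $t$.

**Claim 1.** $\langle\Phi(|D(t)|)\rangle\lesssim E_N+E_0$.

*Proof.* An *$i$-gap* is a connected component of the set of real times that are not visits to $i$. On an $i$-gap $\mathcal G$, put $g_i=\min(|\mathcal G|,\bar T)$. At visits to $i$, put $g_i=0$.

After the first $g_i/2$ time units of a gap, (3) and (4) give $e_i\ge U_i(g_i/2)$, provided $t\ge\bar T$. This covers at least half of every gap contained in $[\bar T,N]$. The remaining exceptional times in $[0,N]$ have measure at most $3\bar T$. By (4),

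$$\langle U_i(g_i)\rangle\lesssim\langle e_i\rangle. \tag{8}$$

If $s$ is a visit to $j\ne i$, Assumption 3 excludes visits to $i$ in $(s-d_{ij}/\sigma,\ s+d_{ji}/\sigma)$. Hence

$$\rho_{ij}\le\sigma g_i(s). \tag{9}$$

Let $j(t)$ be the most recently visited target, chosen arbitrarily before the first visit. For $i\ne j(t)$, the time $t$ and the last visit lie in the same $i$-gap, and before the first visit $g_i=\bar T$. Thus $\rho_{i,j(t)}\le\sigma g_i(t)$ for all $i$ and $t$. The choice of $r$, together with (4) and (8), gives

$$\sum_iw_iU_i(\rho_{ri})\le\Big\langle\sum_iw_iU_i(\rho_{i,j(t)})\Big\rangle\lesssim E_N. \tag{10}$$

Now fix $i$. Pieces with $|D|\le\max(T_0,2\rho_{ri})$ contribute at most $U_i(T_0)+U_i(2\rho_{ri})$ to $\langle U_i(|D(t)|)\rangle$.

Any other piece contains a visit $s$ to some $j$ with $\rho_{rj}\ge|D|$, so that $\rho_{ij}\ge|D|/2$. Charge this piece to the $i$-gap $\mathcal G$ containing $s$. By (9), $|D|\le2\sigma g_i(s)$. The pieces charged to $\mathcal G$ are disjoint and meet $\mathcal G$, so their total length is at most $|\mathcal G\cap[0,N]|+4\sigma g_i(s)$. This is at most $5\sigma|\mathcal G|$ if $\mathcal G\subset[0,N]$, and at most two other gaps occur. These pieces therefore contribute $\lesssim\langle U_i(g_i)\rangle$.

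Multiply by $w_i$, sum over $i$, and use (8), (10), and $\Phi(T_0)\le E_0$. ∎

**Claim 2.** *The value of (6) is $\lesssim E^*$.*

*Proof.* Turn each piece $D$ into an excursion that takes the targets visited in $D$ in the order of their first visits. Its duration at $j$ is $\int_D\eta_j$, rounded up to an admissible value.

By (7) and Assumption 3, the travel time is at most $(4+\sigma)|D|$. It is also at most $(M+1)\rho_{\max}$. Since $\sum_j\eta_j\le1$, the monitoring time is at most $2|D|+M\tau_0\le3|D|$. The least admissible length is therefore at most $16\sigma|D|$, and it is at most $\bar T$ by (5).

Let each piece contribute rate $1/(32\sigma N)$ to its excursion, and add $c_0$ at rate $1/\bar T$. The budget constraint holds, and $c_0$ satisfies the constraints for $k=\bar k$. By (4), (5), and Claim 1, the first term of the objective is $\lesssim E_N+E_0$.

Fix $i$ and $k<\bar k$, and put $T=T_k/(64\sigma)$. Call $t\in[\bar T,N)$ *covered* if

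$$|D(t)|\le T\quad\text{and}\quad I_i(t,T)\ge1/U_i(T).$$

For a covered $t$, the pieces meeting $[t-T,t]$ have total value $\beta_{ik}$ at least one. Their right endpoints lie in $[t-T,t+T]$. Integrating over $t$ shows that the covered times have measure at most

$$2T\sum_D\beta_{ik}(D)\le NT_k\sum_cx_c\beta_{ik}(c).$$

We thus obtain a feasible solution by letting $s_{ik}$ be the fraction of $[0,N)$ that is not covered.

If $t\ge\bar T$ is not covered, then either $U_i(T)\le U_i(|D(t)|)$, or (3) gives $U_i(T)\le2e_i(t)$. In both cases,

$$U_i(T_{k+1})\lesssim e_i(t)+U_i(|D(t)|).$$

For fixed $t$, the sum of $\pi_{ik}$ over the uncovered scales is at most $w_iU_i(T_{k'+1})$, where $k'$ is the largest such scale. Averaging over $t$ and using Claim 1 shows that the second term of the objective is also $\lesssim E_N+E_0$.

Since $e_i\ge0$, restricting $N$ to multiples of $\bar T$ does not change $\liminf E_N$. Take this lower limit and then the infimum over trajectories, and recall that $E_0\le E^*$. ∎

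**Claim 3.** *The number $Z$ and the pair $(x,s)$ of Theorem 1 can be found in polynomial time.*

*Proof.* The dual of (6) maximizes $\sum_{i,k}\zeta_{ik}-\zeta_0$ over nonnegative variables with $\zeta_{ik}\le\pi_{ik}$ for $k<\bar k$ and

$$\sum_i\psi_i(\tau_i(c))\le\ell_c\big(\Phi(\ell_c)+\zeta_0\big)\quad\text{for all } c. \tag{11}$$

Here $\psi_i(\tau)=\sum_k\zeta_{ik}T_k\min\{1,U_i(T_k)\tau\}$ is concave and nondecreasing, with $\psi_i(0)=0$.

We use the following result [10, Thm. 1]. Given a directed graph with nonnegative rational arc lengths and vertex prizes, a root, and a budget, a deterministic polynomial-time algorithm finds a closed walk from the root, within the budget, whose distinct vertices collect at least $1/\alpha_0$ of the maximum prize. The constant $\alpha_0$ is absolute.

Fix a length $\ell$. For each target $i$ and each pair of consecutive admissible durations $\tau<\tau'\le\ell$, attach to $i$ a leaf with round-trip length $\tau'-\tau$ and prize $\psi_i(\tau')-\psi_i(\tau)$. Every excursion of length $\ell$ gives a walk within budget $\ell$ whose prize is the left side of (11).

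Conversely, by concavity, leaves at $i$ with total length $\tau$ have total prize at most $\psi_i(\tau)$. Rounding $\tau$ down to an admissible duration loses at most a factor of two. We can therefore maximize the left side of (11), for each $\ell$, within the factor $\alpha=2\alpha_0$.

Given $Z$, apply the ellipsoid method to the dual constraints, with the left side of (11) multiplied by $\alpha$ and the objective required to be at least $Z$. At a query point, first check the explicit constraints and then the excursion found for each $\ell$. If none is violated, the point is feasible for the original dual. Then $Z$ is at most the value of (6), and we abandon the run.

A run that is not abandoned ends in polynomial time with polynomially many inequalities that are jointly infeasible [15]. The dual restricted to the excursions found is feasible at zero and has value below $Z$. By duality, the corresponding primal, with coefficients $\alpha\beta_{ik}$, has a solution of value below $Z$. We compute it explicitly.

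Start with $Z=E_0$ and double $Z$ after each abandoned run. The final $Z$ is $\lesssim E^*$ by Claim 2. Using $c_0$ alone shows that (6) has value at most $E_0+\Phi(\bar T)$, so there are polynomially many runs. ∎

## Appendix C: Proof of Theorem 2

Let $k_i$ be the first index with $s_{ik_i}\le1/2$, and put $\Theta_i=T_{k_i}$. Theorem 1 gives

$$\sum_iw_iU_i(\Theta_i)\le E_0+2Z,\qquad\sum_cx_c\beta_{ik_i}(c)\ge\frac1{2\alpha\Theta_i}. \tag{12}$$

Fix a target and drop its index. Write $\beta_c=\beta_{ik_i}(c)$ and $\tau_c=\tau_i(c)$, and put $L=2^{17}\alpha m^7\Theta$. By (4), $W(L)\lesssim U(L)\lesssim U(\Theta)$.

Claim 4 shows that small errors at $m$ equally spaced past times control the present error. Claims 5 and 6 show that the error at a given time is small with high probability. Claim 7 bounds how far back we must look for $m$ such times.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$, padded with zeros. Let $\mathcal P$ be the $m$-dimensional space of real solutions of $\prod_j(\frac d{dt}-\lambda_j)p=0$. On any interval of length $T$, we can write

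$$y=y^0+\tilde y, \tag{13}$$

where $y^0$ is the free response from the left endpoint. The coordinates of $y^0$ belong to $\mathcal P$, and $\|\tilde y(s)\|^2\le W(T)$.

**Claim 4.** *For each $h>0$ there are real $b_1,\dots,b_m$ with $\sum_l|b_l|\le2^m-1$ such that $p(t)=\sum_lb_l\,p(t-lh)$ for all $p\in\mathcal P$. Consequently, for $t\ge mh$,*

$$\sqrt{e(t)}\le2^m\Big(\sqrt{W(mh)}+\max_{1\le l\le m}\sqrt{e(t-lh)}\Big). \tag{14}$$

*Proof.* Define $b_l$ by $\prod_j(1-e^{\lambda_jh}z)=1-\sum_lb_lz^l$. Substituting the backward shift by $h$ for $z$ gives an operator that annihilates $\mathcal P$. The coefficient bound follows from $|e^{\lambda_jh}|\le1$.

By (13), $\|y(t)-\sum_lb_ly(t-lh)\|\le2^m\sqrt{W(mh)}$. Replacing each $y(t-lh)$ by its filter estimate proves (14). ∎

**Claim 5.** *There are a continuous weight $\theta:[-L,0]\to(0,1]$ and a basis $v=(v_1,\dots,v_m)^\top$ of $\mathcal P$ such that*

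$$\frac1L\int_{-L}^0\theta\,vv^\top=I,\qquad\theta|v|^2\le4m^3,\qquad|v(0)|^2\le4^{m+1}m^2 .$$

*Proof.* Start with any basis $v$. For $P\succ0$, define

$$q_P=v^\top P^{-1}v,\qquad\theta_P=\frac1{1+q_P/(4m^3)},\qquad\Psi(P)=\frac1L\int_{-L}^0\theta_P\,vv^\top .$$

The map $\Psi$ preserves the semidefinite order. The iterates $P_{n+1}=\Psi(P_n)$ with $P_0=\frac1L\int vv^\top$ therefore decrease.

If $\Psi(P)\preceq P$, then $\frac1L\int\theta_Pq_P=\operatorname{tr}(P^{-1}\Psi(P))\le m$. Wherever $\theta_P<1/2$, we have $\theta_Pq_P>2m^3$. Hence

$$|\{\theta_P<1/2\}|\le L/(2m^2). \tag{15}$$

A nonzero $p\in\mathcal P$ has finitely many zeros in $[-L,0]$. The integral of $p^2$ over subsets of measure at least $L/2$ is thus bounded away from zero. By (15), the limit $P$ of the iterates is positive definite, and by continuity $\Psi(P)=P$. Taking $\theta=\theta_P$ and replacing $v$ by $P^{-1/2}v$ gives the first two properties.

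By (15), the values $h\in(0,L/m]$ with $\theta(-lh)\ge1/2$ for all $l\le m$ have measure at least $L/(2m)$. For these $h$ and all $p\in\mathcal P$, Claim 4 gives

$$p(0)^2\le2\cdot4^m\sum_l\theta(-lh)\,p(-lh)^2.$$

Integrating over $h$ yields $p(0)^2\le4^{m+1}m^2\cdot\frac1L\int\theta p^2$. The choice $p=v(0)^\top v$ gives the third property. ∎

Call a request *short* if its length is at most $L$, and *long* otherwise. A short request is *free* if no other short request of equal or greater length overlaps it. Put

$$n=\epsilon L\sum_{\ell_c\le L}x_c\beta_c .$$

The budget constraint gives $\sum_{\ell_c>L}x_c\le1/L$. By (12), $n\ge\epsilon L/(4\alpha\Theta)=512m^5$.

For a short request $q=(c,s)$ with $\tau_c>0$, let $\Delta_q$ be its scheduled monitoring interval at the target. On $[-L,0]$, define

$$\mu_q=\frac{\beta_c}{\tau_c}\,\theta\,\mathbf 1_{\Delta_q},\qquad\mu=\sum_{q\text{ free}}\mu_q,\qquad S=\int\mu\,vv^\top .$$

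Time $0$ is *good* if $S\succeq\frac n2I$, $\int\mu\le8mn$, and no long request overlaps $[-2L,L]$. Goodness of other times is defined by translation.

**Claim 6.** *A given time is good with probability at least $1-1/(2m)$. If $t\ge2L$ is good, then $e(t)\lesssim U(L)$.*

*Proof.* We translate the given time to $0$ and use the Campbell and Mecke formulas [20]. The matrices $Y_q=\int\mu_qvv^\top$ are positive semidefinite, and $\operatorname{tr}Y_q\le4m^3$ by Claim 5. Summing over all short requests gives $\mathbb E\sum_qY_q=nI$ and

$$\mathbb E\Big\|\sum_qY_q-nI\Big\|_F^2=\mathbb E\sum_q\|Y_q\|_F^2\le4m^3\cdot mn .$$

A request of length $\ell$ is blocked with probability at most $\sum_{\ell_c\ge\ell}\epsilon x_c(\ell+\ell_c)\le2\epsilon$. The matrices of the short requests that are not free thus have expected total trace at most $2\epsilon mn$. Also, $\mathbb E\int\mu\le n$, and the expected number of long requests overlapping $[-2L,L]$ is at most $4\epsilon$.

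By Markov's inequality, each of the following events has probability at most $1/(8m)$:

- $\|\sum_qY_q-nI\|_F>n/4$;
- the matrices of the short requests that are not free have total trace above $n/4$;
- $\int\mu>8mn$;
- a long request overlaps $[-2L,L]$.

If none occurs, the time is good.

At a good time, all requests contributing to $\mu$ are executed. Their monitoring intervals are disjoint and have $\gamma=1$. Since $\beta_c/\tau_c\le U(\Theta)$, it follows that $\mu\le U(\Theta)$. The kernel $\xi=v(0)^\top S^{-1}v$ satisfies $\int\xi\mu p=p(0)$ for $p\in\mathcal P$, and

$$\int\xi^2\mu\le\frac{2|v(0)|^2}n,\qquad\int|\xi|\mu\le4\sqrt m\,|v(0)| .$$

Estimate $y(0)$ by $\int\xi\mu z$. By (13), the mean squared error is at most

$$\big(1+4\sqrt m\,|v(0)|\big)^2W(L)+\frac{2m|v(0)|^2}n\,U(\Theta)\lesssim U(L).$$

The requests are independent of the noises, so the Kalman–Bucy filter for the realized trajectory does at least as well. ∎

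**Claim 7.** *There is a process $X(t)\ge L$, a fixed measurable function of the requests translated by $t$, such that:*

1. *for some $0<h\le X(t)/m$, the times $t-h,\dots,t-mh$ are all good;*
2. *$\mathbb E\,U(X(t))\lesssim U(L)+\sum_cx_c\ell_cU(\ell_c)$;*
3. *$\mathbb P(X(t)>u)=O(u^{-8m})$, with a constant depending on the instance.*

*Proof.* Put $B=16m^2$ and $\Gamma=512m^4$. Let $\Pi$ be the set of long requests $(c,s)$ with $|s-t|\le\Gamma\ell_c$. Let $\Lambda$ be the maximum of $L$ and their lengths. Then

$$\mathbb E\,U(\Lambda)\le U(L)+2\Gamma\epsilon\sum_cx_c\ell_cU(\ell_c). \tag{16}$$

Condition on $\Pi$. The other requests remain a Poisson process. Put $D_0=2\Gamma\Lambda$ and

$$h_{kj}=(Bm+j)(4m)^kD_0,\qquad k\ge0,\quad1\le j\le B .$$

Trial $(k,j)$ *succeeds* if $t-lh_{kj}$ is good for $l=1,\dots,m$. We show that the trials are conditionally independent.

The integers $l(Bm+j)$ are distinct because $1\le lj\le Bm$, and they lie in $(Bm,2Bm^2]$. Thus the distances $lh_{kj}$ at level $k$ are distinct multiples of $(4m)^kD_0$. Every distance at a higher level is at least twice as large as each of them. Any two distances $D<D'$ therefore satisfy

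$$D'-D\ge\frac{D'}{2Bm^2}=\frac{16D'}\Gamma. \tag{17}$$

A request $(c,s)$ can affect the goodness of $t'=t-D$ only if $|s-t'|\le3\max(L,\ell_c)$. Since $D\ge2\Gamma\Lambda$, no request in $\Pi$ does so. For any other request that does, there are two cases:

- If it is short, then $|s-t'|\le3L\le4D/\Gamma$.
- If it is long, then $\ell_c<|s-t|/\Gamma\le(D+|s-t'|)/\Gamma$, which again gives $|s-t'|\le4D/\Gamma$.

By (17), these neighborhoods of the trial times are disjoint. The trials are therefore independent given $\Pi$.

Deleting the long requests in $\Pi$ cannot destroy goodness. By Claim 6 and a union bound, each trial has conditional success probability at least $1/2$. If $k^*$ is the first level with a success, then $\mathbb P(k^*\ge k\mid\Pi)\le2^{-Bk}$.

Set $X(t)=2Bm^2(4m)^{k^*}D_0$, which gives property 1. Since $(8m)^{4m}\le2^{B-1}$, (4) yields

$$\mathbb E[U(X(t))\mid\Pi]\le\sum_{k\ge0}2^{-Bk}(8m)^{4mk}\,U(2Bm^2D_0)\lesssim U(\Lambda).$$

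With (16), this proves property 2. Property 3 follows from $\Lambda\le\max(L,\bar T)$ and $B/\log_2(4m)\ge8m$. ∎

We now prove the theorem. Claims 4, 6, and 7 give

$$e(t)\lesssim U(X(t))\quad\text{whenever }t\ge X(t)+2L. \tag{18}$$

Even without measurements, Assumption 1 implies $e(t)=O((1+t)^{2m})$. By property 3, the integral of $e$ over the times excluded in (18) has finite expectation, and so is almost surely finite.

Translations of a stationary Poisson process are ergodic. The long-run average of $U(X(t))$ therefore equals its expectation almost surely. Restoring the target index and using property 2 and (12), we obtain

$$E\lesssim\sum_iw_iU_i(\Theta_i)+\sum_cx_c\ell_c\Phi(\ell_c)\le4Z\lesssim E^*.$$

For $w_i=1/\operatorname{tr}G_i$, (2) gives $J\le\kappa E$, while $E^*\le J^*$.

It remains to treat the periodic loop. By observability, the monitoring intervals of $c_0$ bound all covariances at the start of each period after the first, independently of $N$ and of the requests. Measure time from the start of such a period.

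For $t\le N$, the proof of (18) uses only requests contained in $[0,t]$. Thus (18) and the bound on the excluded times remain valid. For $N<t\le N+\ell_0$, repeat Claim 7 with $D_0$ increased by $\ell_0$. The requests used then end before $N$, and $\mathbb E\,e(t)$ is bounded independently of $N$. The expected cost of the loop is therefore $\lesssim Z+O(1/N)$, which proves the assertion for large $N$. ∎

## Appendix D: Proof of Theorem 3

It is NP-complete to decide whether the unit-distance graph on $M$ points of $\mathbb Z^2$ has a Hamiltonian cycle [21]. We may assume that the graph is connected and that $M$ is large.

Partition a bounding rectangle into unit squares centered at integer points, and place a target at each vertex. Let $\gamma_i$ be a smooth bump with $\gamma_i(p_i)=1$, supported in the disc of radius $\delta=1/(100M)$. Take $f=0$, $Q_i=H_i=R_i=I$, and a common matrix $A$. Assumptions 2 and 3 hold with $d_{ij}=\|p_i-p_j\|_1$ and $\sigma=2$.

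**Claim 8.** *If the graph is Hamiltonian, then $J^*\le10^5M^3\,W(M+0.02)$. Otherwise, $J^*\ge W(M+0.3)/(50M)$.*

*Proof.* In the first case, follow the cycle and stop for time $\delta$ at each target. At every sufficiently late time $t$, each target has a completed stop $\Delta\subset[t-M-0.02,\,t]$. Consider the estimate $\delta^{-1}\int_\Delta e^{A(t-s)}z(s)\,ds$. The process noise contributes at most $W(M+0.02)$ to its mean squared error, and the measurement noise at most $\delta^{-2}W(M+0.02)$. Summing over the targets gives the first bound.

In the second case, we use a standard argument for revisit times (cf. [7]). Every closed tour through the points has length at least $M-1+\sqrt2$. Fix $t\ge2M$, and let $j$ be a target whose first visit at or after $t$ is latest, possibly at infinity. The $j$-gap containing $t$ is either unbounded or contains visits to all other targets. Its length is thus at least

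$$M-1+\sqrt2-2\delta M>M+0.39.$$

By Lemma 1, $e_j\ge W(M+0.3)$ for at least $0.09$ time units within $[t-M-1,\,t+M+1]$. Averaging over disjoint windows of this form gives the second bound. ∎

The ratio of the two bounds is at least

$$\frac{W(M+0.3)}{10^7M^4\,W(M+0.02)}. \tag{19}$$

For part 1, let $A$ have the entries $m^2$ on its superdiagonal and zeros elsewhere. Then

$$W(T)=\sum_{j=0}^{m-1}\frac{(m-j)\,m^{4j}\,T^{2j+1}}{(j!)^2(2j+1)} .$$

For $T\ge1$ and $m\ge4$, each term is at least $m^2/6\ge2$ times its predecessor. The last term is therefore at least half of the sum, and

$$\frac{W(M+0.3)}{W(M+0.02)}\ge\frac12\Big(\frac{M+0.3}{M+0.02}\Big)^{2m-1}\ge\frac12e^{m/(4M)} .$$

With $m=M^{\lceil2/\varepsilon\rceil}$, the instance has polynomial size, and (19) exceeds $2^{m^{1-\varepsilon}}$ for large $M$.

For part 2, take the scalar $A=2^M$, which has polynomial encoding length. Then $W(T)=(e^{2AT}-1)/(2A)$, so (19) is at least $\exp(0.28\cdot2^M)/(10^7M^4)$. For large $M$, this exceeds $2^{P(\text{input size})}$. ∎
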